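# Limits of Convexly Composite Functions without Uniform Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\circ F$ be a qualified convexly composite function. Suppose that $f_n$ slice converges to $f$, and that $F_n$ converges pointwise to $F$ with continuously convergent derivatives. In separable Banach spaces we determine all possible strong epi-limits of such sequences $f_n\circ F_n$. They are the lower semicontinuous majorants of $f\circ F$ that agree with it wherever the range of $\nabla F$ has finite codimension. In arbitrary Banach spaces we show that, at a given point of the domain, the subdifferentials converge to that of $f\circ F$ for every such sequence if and only if this codimension is finite.

*Keywords:* convexly composite functions, epi-convergence, slice convergence, graph convergence of subdifferentials, constraint qualification, semi-Fredholm operators.

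## Introduction

A theorem of Combari, Poliquin and Thibault [5] extends one half of the Attouch-Beer Theorem [1] to compositions $f\circ F$, where $f$ is convex and $F$ is a $C^1$ mapping between Banach spaces. If $f_n$ slice converges to $f$ and $F_n$ converges to $F$ along with its derivative, then $f_n\circ F_n$ epi-converges to $f\circ F$, and the graphs of the subdifferentials converge over the domain of $f\circ F$. The theorem requires a *uniform* qualification condition on the whole sequence; see also [6].

In finite dimensions, convergence results are available under conditions on the limit alone (*cf.* [4], [14], [18]). In infinite dimensions this remains true for the usual convex operations under Attouch-Wets convergence. It is known to fail under slice convergence, and the remedy has been to impose uniform conditions; see [9]. In this paper we ask what happens when no such condition is imposed. *If only $f\circ F$ is known to be qualified, what can the limit of $f_n\circ F_n$ be?*

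The answer depends on the set
$$D:=\{x : \text{the range of }\nabla F(x)\text{ has infinite codimension}\},$$
which does not involve $f$. Our main result, Theorem 2.3, states that in separable Banach spaces the possible epi-limits are exactly the lower semicontinuous functions $h$ with
$$h\ge f\circ F\quad\text{everywhere},\qquad h=f\circ F\quad\text{outside }D.$$
No convexity survives on $D$, although the outer functions converge in the slice sense. This may be compared with the representation of arbitrary lower semicontinuous functions, in suitably normed spaces, as *unqualified* composites [16]. Here $f$ and $F$ are prescribed, $f\circ F$ is qualified, and every $f_n\circ F_n$ can be taken to be qualified as well. Only the uniformity is missing.

Section 1 contains the definitions and shows that uniform qualification is automatic outside $D$. The main result is proved in Section 2. We make $f_n$ grow steeply away from a finite dimensional subspace, and we push the values of $F$ to a prescribed distance from that subspace by a perturbation with small derivative. The second step is the difficult one. The directions that $\nabla F(x)$ nearly misses vary with $x$, and $F$ can be a homeomorphism even when $D$ is the whole space, as the mapping $(x_k)\mapsto(x_k^3)$ on $c_0$ shows. We use a Lipschitz mapping without approximate fixed points, of the kind constructed by Benyamini and Sternfeld [3] and by Lin and Sternfeld [13], and transplant it into these varying directions. No smoothness of the norms is needed.

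In Section 3 we turn to subdifferentials. In arbitrary Banach spaces, their convergence at a point of the domain is automatic if and only if that point is outside $D$. Under additional assumptions on the space and on $\nabla F$, every closed set is a limit of their graphs. Section 4 gives applications to constraint systems and to second-order epi-derivatives.

## 1 Preliminaries

Let $X$ and $Y$ be real Banach spaces, with closed unit balls $B_X$ and $B_Y$, and let $\Omega\subset X$ be open and nonempty. We fix a proper lower semicontinuous convex function $f\colon Y\to\mathbb R\cup\{+\infty\}$ and a $C^1$ mapping $F\colon\Omega\to Y$, and we put $g:=f\circ F$. **We always assume that $g$ is qualified**, that is,
$$\mathbb R_+\big(\operatorname{dom}f-F(x)\big)-\nabla F(x)(X)=Y\quad\text{for all }x\in\operatorname{dom}g.\tag{1.1}$$
The following facts are recorded in [5, Section 1]. For each $x\in\operatorname{dom}g$ there are $r,s>0$ with
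$$sB_Y\subset\{f\le r+g(x)\}-F(x)-\nabla F(x)(rB_X).\tag{1.2}$$
Every element $x^*$ of the Clarke subdifferential $\partial g(x)$ can then be written as
$$x^*=\nabla F(x)^*y^*,\qquad y^*\in\partial f\big(F(x)\big),\qquad s\|y^*\|\le r(1+\|x^*\|).\tag{1.3}$$

By [1], proper lower semicontinuous convex functions $f_n$ *slice converge* to $f$ if and only if the following two conditions hold.

- **(S1)** For each $y\in\operatorname{dom}f$ there are $y_n\to y$ with $\limsup f_n(y_n)\le f(y)$.
- **(S2)** For each $y^*\in\operatorname{dom}f^*$ there are $y_n^*\to y^*$ in norm with $\limsup f_n^*(y_n^*)\le f^*(y^*)$.

Put $f^{[n]}(y):=\inf_{y'}\{f(y')+n\|y-y'\|\}$. For large $n$ this is a finite $n$-Lipschitz convex minorant of $f$ whose conjugate equals $f^*$ on $nB_{Y^*}$. Hence *(S2) holds whenever $f_n\ge f^{[n]}$*. Our sequences need only be defined for large $n$.

An *approximation* is a sequence $(f_n,F_n)$ such that $f_n$ slice converges to $f$, the mappings $F_n\colon\Omega\to Y$ are $C^1$ and converge pointwise to $F$, and
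$$\|\nabla F_n(u_n)-\nabla F(x)\|\to0\quad\text{whenever }u_n\to x\in\Omega.\tag{1.4}$$
We write $g_n:=f_n\circ F_n$. The approximation is *Lipschitz* if each $f_n$ is finite and Lipschitz, in which case each $g_n$ is qualified. It is *uniformly qualified* at $x\in\operatorname{dom}g$ if, for some $r,s>0$ and all large $n$, inclusion (1.2) holds with $\{f_n\le r+g(x)\}$ in place of $\{f\le r+g(x)\}$.

Epi-limits are taken in the norm topology. The lower and upper epi-limits $Li_eg_n$ and $Ls_eg_n$ at $x$ are the minima of $\liminf g_n(u_n)$ and $\limsup g_n(u_n)$, respectively, over all sequences $u_n\to x$. Both are lower semicontinuous functions of $x$. If $u_n\to x$, then $F_n(u_n)\to F(x)$ by (1.4). So (S2) and Fenchel's inequality give, for every approximation,
$$Li_eg_n\ge g.\tag{1.5}$$
Subsets of $\Omega\times X^*$ *converge to $\Gamma$ over* $S\subset\Omega$ if their lower and upper Painlevé-Kuratowski limits both agree with $\Gamma$ on $S\times X^*$.

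**Theorem 1.1 (Combari, Poliquin and Thibault [5, Theorem 2.3])** *Let $\Omega'\subset\Omega$ be open and convex. If an approximation is uniformly qualified at every point of $\Omega'\cap\operatorname{dom}g$, then $g_n$ epi-converges to $g$ on $\Omega'$. Moreover, $\operatorname{gph}\partial g_n$ converges to $\operatorname{gph}\partial g$ over $\Omega'\cap\operatorname{dom}g$, both in the norm $\times$ norm and in the sequential norm $\times$ weak-star sense.*

Let $D\subset\Omega$ be the set defined in the Introduction. An operator range of finite codimension is closed, and the operators with such a range form an open set. Hence $D$ is closed in $\Omega$.

The next two statements rest on the link between finite codimension and weak-star null sequences, which is familiar from the theory of normal compactness (*cf.* [15]).

**Lemma 1.2** *Let $A\colon X\to Y$ be a bounded operator whose range has infinite codimension.*

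(a) *For every finite dimensional $E\subset Y$ and $\eta>0$, some unit functional $w\in Y^*$ vanishes on $E$ and satisfies $\|A^*w\|\le\eta$.*

(b) *There is a weak-star null sequence of unit functionals $w_n$ with $\|A^*w_n\|\to0$.*

**Proof** If (a) fails, the operator $X\to Y/E$ induced by $A$ has an adjoint that is bounded below. It is therefore onto, so that $A(X)+E=Y$, a contradiction.

For (b), a theorem of Lebow and Schechter [12] provides a compact operator $K$ such that the closure of $(A-K)(X)$ has infinite codimension. By the Josefson-Nissenzweig Theorem [7, Chapter XII], applied to the quotient by this closure, there is a weak-star null sequence of unit functionals $w_n\in\ker(A-K)^*$. Since $K$ is compact, $A^*w_n=K^*w_n\to0$ in norm. ■

**Proposition 1.3** *Every approximation is uniformly qualified at every point $x\in\operatorname{dom}g\setminus D$.*

**Proof** Put $A=\nabla F(x)$ and let $\pi$ be the quotient mapping onto the finite dimensional space $Y/A(X)$. By (1.1) there are $s>0$ and finitely many points $c_i\in\operatorname{dom}f$ such that the convex hull of the vectors $\pi(c_i-F(x))$ contains the ball of radius $2s$ about $0$. By (S1) choose $c_{i,n}\to c_i$ with $f_n(c_{i,n})$ bounded above. For large $n$, the convex hull of the vectors $\pi(c_{i,n}-F(x))$ contains the ball of radius $s$.

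Thus for each $y\in sB_Y$ there is $c\in\operatorname{conv}\{c_{i,n}\}_i$ with $c-F(x)-y\in A(X)$. Both $f_n(c)$ and $\|c-F(x)-y\|$ are bounded above independently of $n$ and $y$. The open mapping theorem for $A\colon X\to A(X)$ now gives the required $r$. ■

We close this section with two tools. The proof of the first is a continuous form of the Lyusternik-Graves iteration; compare [8].

**Lemma 1.4** *Let $X$ be separable. There is a continuous retraction onto $\operatorname{epi}g$ from an open subset of $\Omega\times\mathbb R$ containing $\operatorname{epi}g$.*

**Proof** Put $\Phi(u,t)=(F(u),t)$ and $\delta(z)=d(\Phi(z),\operatorname{epi}f)$, so that $\operatorname{epi}g=\{\delta=0\}$. Fix $z_0\in\operatorname{epi}g$ and let $\Lambda=\nabla\Phi(z_0)$. By (1.1), the range of the closed convex multifunction $\xi\mapsto\operatorname{epi}f-\Phi(z_0)-\Lambda\xi$ is absorbing. By the Robinson-Ursescu Theorem [17], this multifunction is metrically regular at $(0,0)$. Hence there are $\kappa>0$ and an open ball $B$ about $z_0$ such that each $z\in B$ with $\delta(z)>0$ admits a vector $\xi$ satisfying
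$$\|\xi\|<\kappa\delta(z),\qquad d\big(\Phi(z)+\Lambda\xi,\operatorname{epi}f\big)<\delta(z)/4.$$
These conditions are open in $z$ and convex in $\xi$. A partition of unity therefore gives a continuous choice $\xi(z)$, which extends continuously by $0$ to $B\cap\operatorname{epi}g$.

We may assume that $\|\nabla\Phi-\Lambda\|\le1/(4\kappa)$ on $B$. Then $\delta(z+\xi(z))\le\delta(z)/2$ whenever $z$ and $z+\xi(z)$ are in $B$. On a smaller concentric ball $B'$, the iterates of $z\mapsto z+\xi(z)$ stay in $B$ and converge uniformly. Their limit $\sigma_0\colon B'\to\operatorname{epi}g$ is continuous and fixes $B'\cap\operatorname{epi}g$.

Thus $B'\cap\operatorname{epi}g$ is a retract of the open set $\sigma_0^{-1}(B')$, and so it is an absolute neighborhood retract. By Hanner's Theorem [11], a separable metric space that is locally an absolute neighborhood retract is one globally. Since $\operatorname{epi}g$ is closed in $\Omega\times\mathbb R$, the lemma follows. ■

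**Lemma 1.5** *Let $I\subset X$ be finite and nonempty, and let $\eta>0$. There is a $C^1$ mapping $R\colon X\to\operatorname{conv}I$ with bounded derivative such that $\|R(u)-u\|\le3d(u,I)+2\eta$ for all $u$.*

**Proof** By the Hahn-Banach Theorem there is an operator $H\colon X\to\ell_\infty^k$, for some $k$, with $\|H\|\le1$ that is isometric on $I$. For $\xi\in\ell_\infty^k$ let $R_0(\xi)$ be the barycenter of the points $a\in I$ with weights proportional to
$$\big(d(\xi,H(I))+\eta-\|\xi-Ha\|\big)_+.$$
These weights are bounded and Lipschitz, and their sum is at least $\eta$. So $R_0$ is Lipschitz.

Suppose that $a$ has positive weight at $\xi=Hu$, and let $a'\in I$ be nearest to $u$. Then $\|a-a'\|=\|Ha-Ha'\|\le2d(u,I)+\eta$. Hence $\|R_0(Hu)-u\|\le3d(u,I)+\eta$. It remains to mollify $R_0$ and compose with $H$. ■

## 2 Main Result

In this section $X$ and $Y$ are *separable*. The main theorem will follow from Proposition 2.2, for which we need a model mapping. Its construction adapts the idea of [3] and [13]; a smooth version of the result of [3] appears in [2]. It is important for us that the mapping be Lipschitz from the norm of $c_0$ to that of $\ell_1$.

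**Lemma 2.1** *There is a $C^1$ mapping $T\colon c_0\to\ell_1$ with bounded derivative such that*
$$\sup_\xi\|T(\xi)\|_1\le1\quad\text{and}\quad\delta_0:=\inf_\xi\|\xi-T(\xi)\|_\infty>0.$$
*There is also a $C^1$ function $b\colon c_0\to[0,1]$ with bounded derivative that equals $1$ on $B_{c_0}$ and vanishes outside $2B_{c_0}$.*

**Proof** Let $e_m$ be the unit vectors. Define $\gamma(t)=e_1$ for $t\le1$ and $\gamma(m)=e_m$ for integers $m\ge1$, with $\gamma$ affine on each interval $[m,m+1]$. Let $d=d(\xi)$ be the distance in $c_0$ from $\xi$ to $\gamma(\mathbb R)$.

If $d<1/8$, then $\xi$ is within $1/8$ of some segment $[e_m,e_{m+1}]$. One of $\xi_m,\xi_{m+1}$ then exceeds $3/8$, and all the other coordinates are less than $1/8$. So on the set $\{d<1/8\}$ the function
$$t=t(\xi):=\frac{\sum_kk(\xi_k-1/4)_+}{\sum_k(\xi_k-1/4)_+}\in[m,m+1]$$
is locally Lipschitz, with a constant independent of $m$. With $\delta=1/32$ put
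$$T_0(\xi)=\begin{cases}\gamma(t+3)&\text{if }d\le\delta,\\ \gamma(t+9-6d/\delta)&\text{if }\delta\le d\le2\delta,\\ (3-d/\delta)\gamma(t-3)+(d/\delta-2)e_1&\text{if }2\delta\le d\le3\delta,\\ e_1&\text{if }d\ge3\delta.\end{cases}$$
This is a Lipschitz mapping from $c_0$ into the unit ball of $\ell_1$. In the first case, and in the third when $m\ge4$, the coordinates $m$ and $m+1$ of $T_0(\xi)$ vanish, so $\|\xi-T_0(\xi)\|_\infty\ge3/8$. In all remaining cases $T_0(\xi)\in\gamma(\mathbb R)$, so $\|\xi-T_0(\xi)\|_\infty\ge d\ge\delta$.

We now use the standard smoothing on $c_0$ (*cf.* [10]). Let $\kappa$ act on each coordinate by $a\mapsto\operatorname{sgn}(a)(|a|-2\eta)_+$. Let $\omega=(\omega_k)$ consist of independent random variables with a smooth density supported in $[-\eta,\eta]$. Put
$$T(\xi)=\mathbb E\,T_0\big(\kappa(\xi+\omega)\big).$$
Near any point of $c_0$ this is a convolution in finitely many coordinates, so $T$ is smooth. It is Lipschitz and takes values in the unit ball of $\ell_1$. Since $\|\kappa(\xi+\omega)-\xi\|_\infty\le3\eta$, it has positive minimal displacement when $\eta$ is small. The function $b$ is obtained by smoothing a Lipschitz bump in the same way. ■

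**Proposition 2.2** *There is an absolute constant $C$ with the following property. Suppose that we are given*

- *a compact set $P\subset\mathbb R^p$, a finite set $P_0\subset P$ and a continuous function $\beta\colon P\to(0,\infty)$;*
- *a norm continuous family $(A_z)_{z\in P}$ of operators from $X$ to $Y$ whose ranges have infinite codimension;*
- *a finite dimensional subspace $E\subset Y$ and a number $\varepsilon>0$.*

*Put $q=d(\cdot,E)$. Then there are an open set $U\supset P$ and a bounded $C^1$ mapping $S\colon U\times Y\to Y$ with bounded derivative such that $S(z,y+e)=S(z,y)$ for $e\in E$ and*

(a) $\|\nabla_yS(z,y)\|\le C$ *and* $\|\nabla_yS(z,y)A_z\|\le\varepsilon$ *for* $z\in P$, $y\in Y$;

(b) $q\big(y-S(z,y)\big)\ge\beta(z)$ *for* $z\in P$, $y\in Y$;

(c) $q\big(S(z,0)\big)\le\beta(z)+\varepsilon$ *for* $z\in P_0$.

**Proof** Let $L$ bound the derivatives of $T$ and $b$, and put $C=6L$ and $c=2^{-p-2}$. Fix $\eta>0$ and $M\ge2$ such that
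$$10L\eta/c+L\|A_z\|/M\le\varepsilon\quad\text{for all }z\in P.\tag{2.1}$$

*Step 1: a biorthogonal system depending on $z$.* A partition of unity attached to a fine grid provides finitely many smooth compactly supported functions $\psi_j\ge0$ and points $z_j\in P$ with the following properties. The sum of the $\psi_j$ is $1$ near $P$, at most $2^p$ of them are nonzero at any point, and $\|A_z-A_{z_j}\|\le\eta$ for $z\in P\cap\operatorname{supp}\psi_j$. A finer grid provides a second finite smooth partition of unity $(\chi_k)$ near $P$ and points $z_k'\in P$ such that
$$\sum_j|\psi_j(z)-\psi_j(z_k')|\le c/100\quad\text{for }z\in\operatorname{supp}\chi_k.\tag{2.2}$$
Let $U\supset P$ be a bounded open set on which both families have sum $1$.

Using Lemma 1.2(a), choose unit functionals $w_{m,j}$ $(m\ge1)$ successively, in lexicographic order, so that $\|A_{z_j}^*w_{m,j}\|\le\eta$ and $w_{m,j}$ vanishes on a finite dimensional space $E_{m,j}$. We take these spaces to be increasing, to contain $E$, and to have dense union. As in Mazur's construction of basic sequences, we take $E_{m,j}$ so large that $\|w|_{E_{m,j}}\|\ge\|w\|/2$ for all $w$ in the span of the functionals chosen earlier. One more requirement on $E_{m+1,1}$ is added below.

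If $w$ is a combination of an initial segment of these functionals and $w'$ is a combination of later ones, then
$$\|w\|\le2\|w+w'\|,\qquad\|w'\|\le3\|w+w'\|.\tag{2.3}$$
For $z\in U$ put $w_m(z)=\sum_j\psi_j(z)w_{m,j}$. The first inequality in (2.3) gives $\psi_j(z)\le4\|w_m(z)\|$ for each $j$. Hence $\|w_m(z)\|\ge c$.

Let $Y_m$ be the common kernel of the $w_{l,j}$ with $l<m$. The norm of $w_m(z)|_{Y_m}$ is the distance from $w_m(z)$ to the span of those functionals, which is at least $\|w_m(z)\|/3$ by (2.3). So once the $m$th block has been chosen, we can select unit vectors $v_{m,k}\in Y_m$ with
$$\langle w_m(z_k'),v_{m,k}\rangle\ge\|w_m(z_k')\|/4.$$
We require $E_{m+1,1}$ to contain these vectors. Put $v_m(z)=\sum_k\chi_k(z)v_{m,k}$. Then $\langle w_l(z),v_m(z)\rangle=0$ for $l\ne m$, and (2.2) gives
$$\nu_m(z):=\langle w_m(z),v_m(z)\rangle\ge\frac14\Big(\|w_m(z)\|-\frac c{100}\Big)-\frac c{100}\ge\frac15\|w_m(z)\|\ge\frac c5.$$

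Define operators $Q\colon Y\to c_0$, $W_z\colon c_0\to c_0$ and $V_z\colon\ell_1\to Y$ by
$$Qy=(\langle w_{m,j},y\rangle)_{m,j},\qquad(W_z\xi)_m=\frac1{\nu_m(z)}\sum_j\psi_j(z)\xi_{m,j},\qquad V_ze_m=v_m(z).$$
The operator $Q$ takes values in $c_0$ because the $E_{m,j}$ have dense union, and it satisfies $\|Qy\|\le q(y)$. The functions $\psi_j/\nu_m$ and $v_m$, together with their first two derivatives, are bounded on $U$ uniformly in $m$. So $W_z$ and $V_z$ are bounded $C^1$ functions of $z$ in the operator norm, with bounded derivatives. By construction $W_zQV_z$ is the inclusion of $\ell_1$ in $c_0$. Since $\|A_z^*w_m(z)\|\le2\eta$ for $z\in P$, we have for such $z$
$$\|V_z\|\le1,\qquad\|W_zQ\|\le5,\qquad\|W_zQA_z\|\le10\eta/c.\tag{2.4}$$

*Step 2: transplanting $T$.* Put
$$S_0(z,\xi)=b(\xi/M)\,V_zT(W_z\xi),\qquad S_1(z,y)=S_0(z,Qy).$$
The mapping $S_0$ is $C^1$, has norm at most $1$, and vanishes for $\|\xi\|>2M$. Its derivative is therefore bounded. By (2.1) and (2.4), $S_1$ satisfies (a).

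Consider
$$\rho(z):=\inf_{y\in Y}q\big(y-S_1(z,y)\big).$$
This function is continuous because $\nabla_zS_1$ is bounded. We claim that it is positive on $P$. If $\|Qy\|\ge M$, then $q(y-S_1(z,y))\ge M-1\ge1$. If $\|Qy\|\le M$, then
$$W_zQ\big(y-S_1(z,y)\big)=\zeta-T(\zeta),\quad\text{where }\zeta=W_zQy.$$
Since $W_zQ$ vanishes on $E$ and has norm at most $5$, this gives $q(y-S_1(z,y))\ge\delta_0/5$. The claim follows.

*Step 3: adjusting the distance.* Choose a smooth positive function $\mu$ on $\mathbb R^p$ with $\beta<\mu\rho<\beta+\varepsilon$ on $P$. Since $P_0$ is finite, there is a smooth mapping $\tilde y\colon\mathbb R^p\to Y$ with
$$\mu(z)\,q\big(\tilde y(z)-S_1(z,\tilde y(z))\big)<\beta(z)+\varepsilon\quad\text{for }z\in P_0.$$
Define
$$S(z,y)=\mu(z)\big(S_1(z,y')-\tilde y(z)\big),\quad\text{where }y'=y/\mu(z)+\tilde y(z).$$
Then $\nabla_yS(z,y)=\nabla_yS_1(z,y')$ and $y-S(z,y)=\mu(z)\big(y'-S_1(z,y')\big)$. These identities give (a), (b) and (c).

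The mapping $S$ is bounded and depends on $y$ only through $Qy$. The only term of its derivative that is not evidently bounded contains the factor $\nabla_\xi S_0(z,Qy')Qy$. This factor vanishes unless $\|Qy'\|\le2M$, and in that case $Qy$ is bounded. ■

**Theorem 2.3** *Let $X$ and $Y$ be separable and let $g=f\circ F$ be qualified. For $h\colon\Omega\to\mathbb R\cup\{+\infty\}$ the following assertions are equivalent:*

(i) *$g_n$ epi-converges to $h$ on $\Omega$ for some approximation;*

(ii) *$g_n$ epi-converges to $h$ on $\Omega$ for some Lipschitz approximation in which $F_n\to F$ uniformly;*

(iii) *$h$ is lower semicontinuous, $h\ge g$ on $\Omega$, and $h=g$ on $\Omega\setminus D$.*

**Proof** Clearly (ii) implies (i). That (i) implies (iii) follows from (1.5), Proposition 1.3 and Theorem 1.1, applied on balls contained in $\Omega\setminus D$. We assume (iii) and prove (ii).

*Step 1: the part of the epigraph to be removed.* Put
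$$O=\{(u,t)\in\Omega\times\mathbb R:g(u)\le t<h(u)\}\subset D\times\mathbb R.$$
Let $\sigma=(\sigma_1,\sigma_2)$ be the retraction of Lemma 1.4, and let $G$ be the set of points $(u,t)$ of its domain with $t<h(u)$. Then $G$ is open and $G\cap\operatorname{epi}g=O$. Complements will be taken in $X\times\mathbb R$. For $z=(u,t)$ define
$$\omega(z)=\min\{d(z,G^c),(1+|t|)^{-1}\},\qquad N=\{z\in G:\|\sigma(z)-z\|<\omega(z)\}.$$
The set $N$ is open, $O\subset N$, and $\sigma(N)\subset O$. In particular $\sigma_1(N)\subset D$.

*Step 2: finite dimensional parameters.* Choose a dense sequence $(x_i)$ in $\Omega$ such that the points $(x_i,h(x_i))$ with $h(x_i)$ finite are dense in the graph of $h|_{\operatorname{dom}h}$. Choose $y_i\in\operatorname{dom}f$ such that the points $(y_i,f(y_i))$ are dense in the graph of $f|_{\operatorname{dom}f}$. Put
$$X_n=\operatorname{span}\{x_i:i\le n\},\qquad E_n=\operatorname{span}\{y_i,F(x_i):i\le n\},\qquad q_n=d(\cdot,E_n).$$
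Lemma 1.5 provides $C^1$ mappings $R_n\colon X\to X_n$ with bounded derivatives such that
$$\|R_n(u)-u\|\le3d(u,\{x_1,\dots,x_n\})+n^{-3}.$$

Since $Y$ is separable, $f$ is the supremum of a sequence of continuous affine functions $l_k$. Let $I_n$ be the set of $k\le n$ for which $l_k$ is $n$-Lipschitz, and put
$$\varphi_n=\frac1n\log\Big(\frac1n\sum_{k\in I_n}e^{nl_k}\Big).$$
This function is smooth and $n$-Lipschitz, and $l_k-(\log n)/n\le\varphi_n\le f^{[n]}$ for $k\in I_n$. Define
$$z_n(u)=\big(R_n(u),\varphi_n(F(u))\big)\in X_n\times\mathbb R.$$
There are constants $\Lambda_n$ with $\|\nabla z_n(u)\|\le\Lambda_n(1+\|\nabla F(u)\|)$ on $\Omega$.

Finally, define continuous functions $h_n\colon X\to[-n,n]$ by
$$h_n(a)=\min\Big\{n,\ \inf_{u\in\Omega}\big(\max\{h(u),-n\}+n^2\|a-u\|\big)\Big\}.$$
If $u_n\to x\in\Omega$ and $z_n(u_n)=(a_n,t_n)$, these definitions and the lower semicontinuity of $h$ give
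$$a_n\to x,\qquad\liminf t_n\ge g(x),\qquad\liminf h_n(a_n)\ge h(x).\tag{2.5}$$

*Step 3: the construction.* Consider the compact subset of $N$
$$P_n=\{z\in X_n\times\mathbb R:\|z\|\le n+1,\ d(z,N^c)\ge1/n\}.$$
Let $\theta_n\colon X_n\times\mathbb R\to[0,1]$ be smooth, supported in $P_n$, and equal to $1$ where $\|z\|\le n$ and $d(z,N^c)\ge2/n$. Apply Proposition 2.2 with $P=P_n$, $E=E_n$, $\varepsilon=1/n$ and
$$A_z=\nabla F(\sigma_1(z)),\qquad\beta(a,t)=h_n(a)+n+1,\qquad P_0=P_n\cap\{z_n(x_i):i\le n\}.$$
Let $S_n$ be the resulting mapping, and put $\Sigma_n(z,y)=\theta_n(z)S_n(z,y)$, extended by zero. (If $P_n$ is empty, put $\Sigma_n=0$.) This is a bounded $C^1$ mapping with bounded derivative. Choose $\tau_n>0$ so small that
$$\tau_n\sup\|\Sigma_n\|\le n^{-2},\qquad\tau_n\Lambda_n\sup\|\nabla_z\Sigma_n\|\le1/n,$$
and define
$$F_n(u)=F(u)-\tau_n\Sigma_n\big(z_n(u),F(u)/\tau_n\big),\qquad f_n=\max\{f^{[n]},\ q_n/\tau_n-n-1\}.$$

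*Step 4: this is a Lipschitz approximation.* Each $f_n$ is convex and Lipschitz, and (S2) holds because $f_n\ge f^{[n]}$. For $n\ge i$ we have $f_n(y_i)\le\max\{f(y_i),-n\}$. So $Ls_ef_n\le f$ at the points $y_i$, and hence everywhere by lower semicontinuity. This is (S1). Also $\|F_n-F\|\le n^{-2}$ on $\Omega$.

To verify (1.4), let $u_n\to x\in\Omega$ and write $\zeta_n=z_n(u_n)=(a_n,t_n)$. The chain rule and Proposition 2.2(a) give
$$\|\nabla F_n(u_n)-\nabla F(u_n)\|\le\frac{2+\|\nabla F(u_n)\|}n+C\,\big\|\nabla F(u_n)-\nabla F(\sigma_1(\zeta_n))\big\|,$$
where the last term is omitted if $\zeta_n\notin P_n$. Since $a_n\to x$, it suffices to show that $\|\sigma(\zeta_n)-\zeta_n\|\to0$ along any subsequence on which $\zeta_n\in P_n$. By (2.5) we may assume that $t_n\to t\in[g(x),+\infty]$. If $t=+\infty$ or $(x,t)\notin G$, then $\omega(\zeta_n)\to0$, and the claim follows because $\zeta_n\in N$. Otherwise $(x,t)\in O$, and the claim follows because $\sigma$ is continuous and fixes $(x,t)$.

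*Step 5: $Li_eg_n\ge h$.* Let $u_n\to x$, keep the notation of Step 4, and suppose that $g_n(u_n)\le\alpha<h(x)$ along a subsequence. Along it,
$$t_n\le f^{[n]}\big(F(u_n)\big)\le f^{[n]}\big(F_n(u_n)\big)+1/n\le\alpha+1/n.$$
By (2.5) we have $g(x)\le\alpha$, and the distance from $\zeta_n$ to the compact set $\{x\}\times[g(x),\alpha]$ tends to $0$. This set lies in $O\subset N$, so $\theta_n(\zeta_n)=1$ eventually. Proposition 2.2(b), applied with $y=F(u_n)/\tau_n$, then gives
$$g_n(u_n)\ge q_n\big(y-S_n(\zeta_n,y)\big)-n-1\ge h_n(a_n).$$
By (2.5) the right side eventually exceeds $\alpha$, a contradiction.

*Step 6: $Ls_eg_n\le h$.* Let $n\ge i$. Since $F(x_i)\in E_n$, Proposition 2.2(c) gives
$$q_n\big(F_n(x_i)\big)/\tau_n=q_n\big(\Sigma_n(z_n(x_i),0)\big)\le h_n\big(R_n(x_i)\big)+n+1+1/n.$$
(If $z_n(x_i)\notin P_n$, the left side is $0$ and the inequality is trivial.) Moreover,
$$h_n\big(R_n(x_i)\big)\le\max\{h(x_i),-n\}+1/n,\qquad f^{[n]}\big(F_n(x_i)\big)\le g(x_i)+1/n.$$
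Hence $g_n(x_i)\le\max\{h(x_i),-n\}+2/n$. So $Ls_eg_n\le h$ at the points $x_i$, and hence on all of $\Omega$ by lower semicontinuity. ■

**Corollary 2.4** *Under the assumptions of Theorem 2.3, let $\bar g$ be the lower semicontinuous hull on $\Omega$ of the function equal to $g$ outside $D$ and to $+\infty$ on $D$. Then $g_n$ epi-converges to $g$ for every approximation if and only if $\bar g=g$. When $f$ is finite, this holds if and only if $D$ has empty interior.*

**Proof** By (1.5), Proposition 1.3 and Theorem 1.1, every approximation satisfies $g\le Li_eg_n\le Ls_eg_n\le\bar g$. By Theorem 2.3, $\bar g$ is an epi-limit. If $f$ is finite, then $g$ is continuous, so $\bar g$ equals $+\infty$ on the interior of $D$ and equals $g$ elsewhere. ■

**Remark** The inner mappings must be allowed to vary in Theorem 2.3, as they are in Theorem 1.1. If $F_n=F$ is linear, for example, every epi-limit is convex.

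## 3 Limits of Subdifferentials

We return to arbitrary Banach spaces. The next lemma shows that, at a point of $D$, the qualification condition allows $f$ to be cut by moving half-spaces without changing its limit.

**Lemma 3.1** *Let $x\in\operatorname{dom}g$, and let $(w_n)$ be a weak-star null sequence of unit functionals with $\|\nabla F(x)^*w_n\|\to0$. Given $y\in\operatorname{dom}f$ and $t_n\to0$, there are $y_n\to y$ such that $\limsup f(y_n)\le f(y)$ and $\langle w_n,y_n-F(x)\rangle\le t_n$ for large $n$.*

**Proof** Choose $v_n\in Y$ with
$$\|v_n\|\le2,\qquad\langle w_n,v_n\rangle=1.\tag{3.1}$$
By (1.2) we can write $-(s/2)v_n=c_n-F(x)-\nabla F(x)\xi_n$ with $f(c_n)\le r+g(x)$ and $\|\xi_n\|\le r$. The sequence $(c_n)$ is bounded, and $\langle w_n,c_n-F(x)\rangle\le-s/4$ for large $n$. Put
$$\theta_n=(4/s)\big(|\langle w_n,y-F(x)\rangle|+|t_n|\big).$$
Then $\theta_n\to0$, and by convexity $y_n=(1-\theta_n)y+\theta_nc_n$ has the required properties. ■

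**Proposition 3.2** *Let $x\in D\cap\operatorname{dom}g$.*

(a) *For every $x^*\in X^*$ there is a Lipschitz approximation with $g_n(x)\to g(x)$ and $\partial g_n(x)=\{x^*\}$ for all $n$.*

(b) *There is an approximation with $\operatorname{dom}g_n\subset\operatorname{dom}g\setminus\{x\}$ for all $n$.*

**Proof** Put $A=\nabla F(x)$. Take $w_n$ from Lemma 1.2(b) and $v_n$ as in (3.1). For (a), define
$$f_n(y)=\max\big\{f^{[n]}(y),\ g(x)+1/n+n\langle w_n,y-F(x)\rangle\big\},$$
$$F_n(u)=F(u)+\langle x^*/n-A^*w_n,u-x\rangle v_n.$$
Lemma 3.1 with $t_n=(f(y)-g(x)-1)/n$ gives (S1), and the other conditions for an approximation are immediate. At $F_n(x)=F(x)$ the second term of the maximum is strictly the larger. So $g_n(x)=g(x)+1/n$, the function $g_n$ is $C^1$ near $x$, and $\nabla g_n(x)=n\nabla F_n(x)^*w_n=x^*$.

For (b), take $F_n=F$, and let $f_n$ equal $f$ on the half-space $\{y:\langle w_n,y-F(x)\rangle\le-1/n\}$ and $+\infty$ elsewhere. Again Lemma 3.1 gives (S1), and (S2) holds because $f_n\ge f$. ■

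**Theorem 3.3** *Let $X$ and $Y$ be Banach spaces, let $g=f\circ F$ be qualified, and let $x\in\operatorname{dom}g$. The following assertions are equivalent:*

(i) *the range of $\nabla F(x)$ has finite codimension;*

(ii) *every approximation is uniformly qualified at all points of $\operatorname{dom}g$ near $x$;*

(iii) *for every approximation, $\operatorname{gph}\partial g_n$ converges to $\operatorname{gph}\partial g$ over $\{x\}$.*

*In* (iii) *either the norm $\times$ norm or the sequential norm $\times$ weak-star convergence may be used.*

**Proof** Since $D$ is closed in $\Omega$, Proposition 1.3 shows that (i) implies (ii). Theorem 1.1 shows that (ii) implies (iii).

Suppose that (iii) holds and $x\in D$. Proposition 3.2(a) forces $\partial g(x)=X^*$. We claim that $x$ is then isolated in $\operatorname{dom}g$. Let $u\ne x$ be so close to $x$ that
$$\|F(u)-F(x)-\nabla F(x)(u-x)\|\le\frac s{2r}\|u-x\|.$$
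For $\lambda>0$ choose $x^*$ of norm $\lambda$ with $\langle x^*,u-x\rangle=\lambda\|u-x\|$, and take $y^*$ as in (1.3). Then
$$g(u)-g(x)\ge\langle y^*,F(u)-F(x)\rangle\ge\Big(\lambda-\frac{1+\lambda}2\Big)\|u-x\|.$$
Letting $\lambda\to\infty$ gives $g(u)=+\infty$, which proves the claim. For the approximation of Proposition 3.2(b), the sets $\partial g_n(u)$ are therefore empty for all $u$ in a fixed neighborhood of $x$. This contradicts (iii). ■

**Remark** Let $F(u)=\|u\|^2u$ on $\ell_2$ and let $f$ be finite. Then $D=\{0\}$. By Corollary 2.4 every approximation epi-converges to $g$, whereas by Theorem 3.3 the subdifferentials fail to converge to $\partial g$ at $0$ for some approximation.

For an important class of mappings we can describe all limits of the graphs. The class contains the affine mappings whose range has infinite codimension, and the mappings with compact derivatives into an infinite dimensional space. The statement concerns only the graphs, and makes no claim about the values of $g_n$.

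**Theorem 3.4** *Let $X$ be infinite dimensional with separable dual, let $\Omega$ and $F(\Omega)$ be bounded, and let $g$ be qualified with nonempty domain. Assume that there is an operator $A$ with range of infinite codimension such that $\nabla F(u)-A$ is compact for all $u\in\Omega$. Let $\Gamma$ be any relatively norm closed subset of $\Omega\times X^*$. Then there is a Lipschitz approximation such that each $g_n$ is $C^1$ and $\operatorname{gph}\partial g_n$ converges to $\Gamma$ over $\Omega$ in the norm $\times$ norm sense.*

**Proof** Let $k_n$ be any $C^1$ functions on $\Omega$, each bounded and with bounded derivative. We first show that some Lipschitz approximation has $g_n=k_n+c_n$ for suitable constants $c_n$.

Take $w_n$ from Lemma 1.2(b) and $v_n$ as in (3.1). By the compactness assumption and the continuity of $\nabla F$, we have $\|\nabla F(u_n)^*w_n\|\to0$ whenever $u_n\to x\in\Omega$. Fix $\bar x\in\operatorname{dom}g$, put $\bar y=F(\bar x)$, and define
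$$F_n(u)=F(u)+\Big(\frac{k_n(u)+c_n}{\lambda_n}-\langle w_n,F(u)-\bar y\rangle\Big)v_n,\qquad f_n=\max\{f^{[n]},\lambda_n\langle w_n,\cdot-\bar y\rangle\}.$$
As long as $|k_n+c_n|\le\lambda_n$, the values of $F_n$ lie in a ball $B$ that depends only on $F$. Choose $c_n$ so that $k_n+c_n\ge\sup_Bf^{[n]}$ on $\Omega$. Then choose $\lambda_n\ge n$ so that $|k_n+c_n|+\|\nabla k_n\|\le\lambda_n/n$ on $\Omega$. With these choices $g_n=k_n+c_n$, the mappings $F_n$ converge pointwise to $F$, and (1.4) holds. Lemma 3.1 at $\bar x$, with $t_n=f(y)/\lambda_n$, gives (S1).

It remains to choose $k_n$ so that $\operatorname{gph}\nabla k_n$ converges to $\Gamma$. Since $X^*$ is separable, we may assume after renorming that the norm of $X$ is $C^1$ away from $0$ (see [10]). Let $(a_i,a_i^*)$ be a dense sequence in $\Gamma$, repetitions being allowed, and let $(x_i^*)$ be dense in $X^*$. If $\Gamma$ is empty, omit everything involving $a_i$ and $a_i^*$. Put $Z_n=\operatorname{span}\{a_i^*,x_i^*:i\le n\}$ and choose a unit functional $e_n^*$ with $d(e_n^*,Z_n)\ge1/2$.

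Fix $n$ and choose distinct points $b_1,\dots,b_n\in\Omega$ with $\|b_i-a_i\|\le1/n$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_i(u)=\chi(\varepsilon\log\|u-b_i\|)$, with $\chi_i(b_i)=1$, and define
$$k_n(u)=\langle e_n^*,u\rangle+\sum_{i\le n}\chi_i(u)\langle a_i^*-e_n^*,u-b_i\rangle.$$
Note that $\|\nabla\chi_i(u)\|\,\|u-b_i\|\le\varepsilon\sup|\chi'|$. For small $\varepsilon>0$, the supports of the $\chi_i$ lie in disjoint balls about the $b_i$ of radius at most $1/n$. Outside these balls $\nabla k_n=e_n^*$, while on the $i$th ball
$$\big\|\nabla k_n(u)-(1-\chi_i(u))e_n^*-\chi_i(u)a_i^*\big\|\le1/n.\tag{3.2}$$

Since $\nabla k_n(b_i)=a_i^*$, the lower limit of the graphs contains every $(a_i,a_i^*)$, and hence contains $\Gamma$. Conversely, suppose that $(u_n,\nabla k_n(u_n))\to(x,x^*)\in\Omega\times X^*$ along a subsequence. Then $d(\nabla k_n(u_n),Z_n)\to0$. So $u_n$ eventually lies in one of the balls, say the one with index $i(n)$, and (3.2) shows that $\chi_{i(n)}(u_n)\to1$. Using (3.2) again, we get $(a_{i(n)},a_{i(n)}^*)\to(x,x^*)$. Thus $(x,x^*)\in\Gamma$. ■

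## 4 Applications to Constraints and to Second-Order Epi-Derivatives

A constraint $F(x)\in K$, with $K$ closed and convex, is often replaced by a penalty $f_n(F_n(x))$, where the finite convex functions $f_n$ converge to the indicator of $K$. Theorem 2.3 tells us exactly which feasible points can be lost in this process.

**Corollary 4.1** *Let $X$ and $Y$ be separable, let $f$ be the indicator of a nonempty closed convex set $K$, and assume (1.1) on $\mathcal F:=F^{-1}(K)$. The indicator of a set $\mathcal F'\subset\Omega$ is the epi-limit of $g_n$ for some Lipschitz approximation if and only if $\mathcal F'$ is closed in $\Omega$ and*
$$\mathcal F\setminus D\subset\mathcal F'\subset\mathcal F.$$

**Proof** This is Theorem 2.3 with $h$ the indicator of $\mathcal F'$. ■

Suppose, for example, that $Y$ is infinite dimensional and that the derivatives of $F$ are compact, as in semi-infinite programming. Then $D=\Omega$. The penalties can therefore select any single feasible point, or none at all, even though the Robinson condition holds throughout the feasible set.

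In the positive direction, [5, Theorem 4.1] gives chain rules for second-order epi-derivatives and proto-derivatives when the second-order difference quotients are uniformly qualified. This hypothesis is verified in [5, Proposition 4.2] for surjective $\nabla F(x)$. When the range has finite codimension, it can be read off from the limit alone.

**Corollary 4.2** *Let $x\in\operatorname{dom}g\setminus D$ and $y^*\in\partial f(F(x))$. Assume that the functions*
$$f_t(y)=2t^{-2}\big(f(F(x)+ty)-f(F(x))-t\langle y^*,y\rangle\big)$$
*slice converge as $t\downarrow0$ to a proper function $f''$, and put $G_t(\xi)=(F(x+t\xi)-F(x))/t$. Then the family $\{f_t\circ G_t\}\cup\{f''\circ\nabla F(x)\}$ is uniformly qualified over $X$, in the sense of* [5], *if and only if*
$$\operatorname{dom}f''-\nabla F(x)(X)=Y.$$

**Proof** The set $\operatorname{dom}f''$ is a convex cone containing $0$. So the displayed equality is exactly condition (1.1) for $f''\circ\nabla F(x)$, at any point of its domain. This condition is part of uniform qualification in the sense of [5]. Conversely, when it holds, the proof of Proposition 1.3 applies with $t$ in place of $n$, since that proof uses only (1.1), (S1) and the finite codimension of the range. ■
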